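# Near-Optimal Policy Advice from Multiple Teachers in Polynomial Time, with Applications to Negative Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A student with a limited budget of action advice must decide whom to ask, where to ask, and what to check for itself. We show that these decisions can be made almost optimally in polynomial time. The student receives a list of $N$ scenarios, each a weakly communicating MDP together with the policies of several good or bad teachers. It then acts for $T$ steps, without resets, in an unknown scenario from the list.

Suppose that some student with unlimited computing power and $b$ pieces of advice has regret at most $R_i$ in scenario $i$, from every start state, where $R_i$ is at least one plus the bias span. With probability $1-\delta$, our student has regret $O(KR_i)$ using $Kb$ pieces of advice, where $K=O(\log^3(T+b)\log(N/\delta))$. The factor $K$ does not depend on the numbers of states, actions or teachers, or on any diameter or separation parameter. Up to logarithmic factors, the method also finds minimax students, Bayes-optimal students, and the best transfer compatible with given limits on negative transfer.

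## 1 Introduction

Transfer learning tries to shorten reinforcement learning (RL) by reusing what other agents know. In the advice model of Torrey and Taylor [2013], a teacher recommends a limited number of actions to a student. Zhan, Bou Ammar and Taylor [2016] extended this model to several imperfect teachers. They merged the teachers by majority vote, mixed the result with a regret-minimizing learner, and described negative transfer by a ratio of regrets.

Two difficulties remain. First, a bound for one algorithm does not say what advice is worth. That depends on the best use any student could make of it. Second, the best student solves a partially observed control problem, and optimal control over a finite list of MDPs is PSPACE-hard [Steimle et al., 2021].

Simple rules can be far from optimal. Suppose exactly one of $N$ actions pays, and one further action pays nothing but reveals which. A student that always follows the optimal policy of some plausible task never takes the revealing action. Its regret is of order $N$, although regret $1$ is possible. In an MDP, useful evidence may also be noisy, scattered over distant states, and expensive to reach.

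In this paper, we give one efficient student that competes with every other student, scenario by scenario, on any finite list of tasks and teachers. Our contributions are:

- formulating multi-teacher advice in terms of attainable regret profiles,
- meeting every attainable profile in polynomial time, up to logarithmic factors,
- certifying that a profile is unattainable whenever the algorithm gives up on it,
- optimizing the benefit of transfer subject to limits on negative transfer, and
- proving that two relaxations in our guarantee are necessary.

## 2 Preliminaries

### 2.1 Online Reinforcement Learning & Regret Model

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$. Action $a$ in state $s$ produces a random reward $r\in\{0,1/Q,\dots,1\}$, for an integer $Q$, and a next state $s'$. A weakly communicating MDP has a state-independent optimal gain $\lambda$, and there is a function $h$ with

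$$g(s,a):=\lambda+h(s)-\mathbb E[r+h(s')\mid s,a]\ \ge\ 0\qquad\text{for all }s,a \tag{1}$$

[Puterman, 2005]. Let $H$ be the smallest span $\max h-\min h$ of such a function. It is at most the span of the optimal bias. Both $\lambda$ and $H$ can be found by linear programming.

**Regret Model:** Fix $T\ge2$, and let $Y_\tau$ be the reward collected in the first $\tau$ steps. We use the largest realized regret,

$$\Delta=\max_{0\le\tau\le T}(\lambda\tau-Y_\tau).$$

Corollary 1 treats the expected regret $\lambda T-\mathbb EY_T$.

### 2.2 Planning for Coverage

We need one planning tool for known MDPs. It is proved in Appendix A, and related results are discussed in Section 7.

**Lemma 1.** *Consider a known acyclic MDP whose runs have at most $n$ moves, and put $L=\lceil\log_2(2n+2)\rceil$. Let $q$ be a probability vector, and let each $d_j$ assign a number in $[0,1]$ to every state–move pair. Define*

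$$f=\sum_jq_j\Big(1-\prod_{\text{pairs on the run}}(1-d_j)\Big).$$

*In polynomial time one can compute a number $z$ and a policy $\sigma$ such that $\mathbb E^\sigma f\ge z/(4L^2)$, while every history-dependent policy has $\mathbb Ef\le z$.*

## 3 Multiple Teacher Advice Model

**Definition 1.** A *scenario* is a weakly communicating MDP on $(\mathcal S,\mathcal A)$ together with $m$ stationary teacher policies, possibly randomized.

The student is given scenarios $1,\dots,N$, one of which is true. For example, the list may contain several source tasks, each paired with several accounts of which teachers are reliable. We make no assumption about the quality of the teachers. Write $\lambda_i$, $H_i$ and $\Delta_i$ for the quantities of Section 2.1 in scenario $i$, and $\mathbb E_i$ for expectation there.

In state $s$ the student makes a *move* $u$ of one of two kinds:

- An *action* takes one time step. Its outcome is $(r,s')$.
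- A *query* to a teacher takes no time and costs one piece of advice. Its outcome is an action drawn from that teacher's policy at $s$.

Let $P_i(\cdot\mid s,u)$ be the distribution of the outcome in scenario $i$. A *student with budget $b$* is any randomized, history-dependent rule that never makes more than $b$ queries.

**Definition 2.** A *profile* $R=(R_1,\dots,R_N)$ is *attainable* if, for every start state, some student with budget $b$ satisfies $\mathbb E_i\Delta_i\le R_i$ for all $i$.

The students in this definition may use unlimited computation. The attainable profiles describe every possible trade-off between doing well when the teachers are good and doing well when they are bad.

## 4 Efficient Multi-Teacher Advice

Our student divides its trajectory into consecutive *trials*. Before each trial, it merges the scenarios into one model by a weighted vote. It then plans in that model to visit places where the scenarios disagree with it. A stopping rule limits the regret of each trial.

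For $\delta\in(0,1/2]$, put

$$\Lambda=\ln(3N/\delta),\qquad L=\lceil\log_2(2T+2b+2)\rceil,\qquad K=\lceil1.2\cdot10^7\,\Lambda L^3\rceil .$$

We have not optimized constants. We treat square roots and exponentials as exact, since computing them to polynomially many bits affects only the constants.

### 4.1 The Grand Model

For distributions $p,p'$, let $d(p,p')=1-\sum_o\sqrt{p(o)p'(o)}$. This is the squared Hellinger distance. It lies in $[0,1]$, and $\sqrt d$ is a metric.

At the start of a trial, give scenario $j$ a weight $w_j$ proportional to the square root of its likelihood for all outcomes so far, with $\sum_jw_j=1$. Fix a pair $(s,u)$. The *radius* of scenario $k$ is the smallest radius of a closed $\sqrt d$-ball around $P_k(\cdot\mid s,u)$ that contains more than half of the weight. The *grand model* $\bar P(\cdot\mid s,u)$ copies a scenario of smallest radius.

This extends the grand-teacher of Zhan et al. If a weighted majority agrees on a distribution, the grand model adopts it. Here the vote covers rewards and transitions as well as advice.

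The *exposure* of scenario $j$ in a trial is

$$X_j=1-\prod_{\text{moves }(s,u)\text{ of the trial}}\big(1-d_j(s,u)\big),\qquad d_j(s,u)=d\big(P_j(\cdot\mid s,u),\bar P(\cdot\mid s,u)\big).$$

The true scenario is rarely exposed, whatever the student does.

**Theorem 1 (Total Exposure).** *Let scenario $i$ be true, and run any adaptively chosen sequence of trials of bounded length. Let $X_{i,n}$ be the exposure of $i$ in trial $n$, and let $\mu_n$ be its expectation given the earlier trials. With probability at least $1-2\delta/3$,*

$$\sum_n\mu_n\le160\Lambda\qquad\text{and}\qquad\sum_nX_{i,n}\le321\Lambda .$$

### 4.2 Multi-Teacher Advice Algorithm

The algorithm receives a target profile $R$. It keeps the total exposure $Z_j$ of each scenario and a set $\mathcal V$ of *active* scenarios. Each trial is specified by a length, a stopping rule and an objective.

**Length:** Two active scenarios $j,k$ *conflict at length $t$* if

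$$|\lambda_j-\lambda_k|\,t\ge80(R_j+R_k).$$

The candidate lengths are $T$ and the powers of two $1,2,4,\dots$ below $T$. Let $t$ be the smallest candidate with a conflict. If there is none, let $t=T$.

**Stopping Rule:** A trial starts in the current state and may use $b$ queries. Let $\tau$ and $y$ be its elapsed time and collected reward. It ends as soon as

$$\tau=t\qquad\text{or}\qquad y<\lambda_j\tau-640R_j\ \text{ for some }j\in\mathcal V. \tag{2}$$

Under the grand model, a trial is an acyclic MDP of polynomial size. Its state consists of $s$, $\tau$, $y$ and the number of queries used.

**Objective:** We define two probability vectors.

- Group the active scenarios into classes by $\lfloor\log_2R_j\rfloor$, and let $\mathcal U$ be the lowest nonempty class. Let $q'$ be supported on $\mathcal U$, with $q'_j\propto e^{-Z_j}$.
- Draw a pair $\{j,k\}$ that conflicts at length $t$, with probability proportional to $e^{-Z_j-Z_k}$. Let $q''$ be the distribution of a uniformly chosen member of that pair.

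If there is no conflict, $q''$ is instead the point mass on an extra index $0$, called the *clock*. We set $d_0=1/T$ for actions and $d_0=0$ for queries, so that $X_0=1-(1-1/T)^\tau$. The objective is

$$f=\sum_{j=0}^Nq_jX_j,\qquad q=(q'+q'')/2 .$$

> **Algorithm 1: Multi-Teacher Advice**
>
> **Input:** the scenarios, $T$, $b$, $\delta$, and a profile $R$.
>
> 1. Set $Z_j=0$ for all $j$, and $\mathcal V=\{j:R_j\le T\}$.
> 2. While time remains, $\mathcal V\ne\emptyset$, and fewer than $K$ trials have been run:
>    - Build the grand model, and compute $t$ and $q$.
>    - Apply Lemma 1 to the trial under the grand model, obtaining $z$ and $\sigma$.
>    - If $z<1/288$, output $q$ as a *certificate* and go to step 3.
>    - Follow $\sigma$ until the trial ends, making any legal move where $\sigma$ is undefined.
>    - Add $X_j$ to each $Z_j$. Remove from $\mathcal V$ every $j$ with $Z_j>321\Lambda$.
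> 3. Spend any remaining time on arbitrary actions, without advice.

### 4.3 Theoretical Guarantees

**Theorem 2.** *Let $R_i\ge1+H_i$ for all $i$. Algorithm 1 makes at most $Kb$ queries, and runs in time polynomial in $T$, $b$, $Q$ and the size of its input. If $R$ is attainable, then in every scenario $i$ and from every start state, with probability at least $1-\delta$,*

$$\Delta_i\le641KR_i=O\Big(R_i\,\log^3(T+b)\,\log\frac N\delta\Big). \tag{3}$$

*Whether or not $R$ is attainable, the following hold.*

1. *In scenario $i$, with probability at least $1-\delta$, either (3) holds or a certificate is output.*
2. *Every certificate $q$ satisfies $\sum_{j\ge1}q_jR'_j/R_j>2$ for every attainable profile $R'$.*

*Proof sketch.* By Theorem 1, the true scenario stays active, so rule (2) limits the regret of a trial to $641R_i$. It remains to count trials.

A student with small regret in scenario $j$ keeps its reward near the line $\lambda_j\tau$, from above as well as from below. However a trial ends, its reward is far from the lines of a constant $q$-fraction of the scenarios, or the clock has run out. A good student placed in the grand model must therefore expose many scenarios or last a long time.

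Lemma 1 finds a policy that does nearly as well. Scenarios leave $\mathcal V$ after $O(\Lambda)$ exposure, so this can happen only $O(\Lambda L^3)$ times. The full proof is in Appendix C. ∎

**Corollary 1.** *Suppose that from every start state some student with budget $b$ has expected regret $\lambda_iT-\mathbb E_iY_T\le\bar R_i$ for all $i$, where $\bar R_i\ge0$. Given $\bar R$, a polynomial-time student with budget $Kb$, where $\delta=1/T$, has expected regret*

$$O(K)\cdot\Big(\bar R_i+H_i+\sqrt{(1+H_i)T}\Big)\qquad\text{in every scenario }i.$$

**Remark 1.** We have pooled the teachers' budgets. Separate budgets $b_1,\dots,b_m$ can be handled by keeping one counter per teacher in the trial. The proof is unchanged, teacher $k$ is asked at most $Kb_k$ times, and the running time is polynomial for fixed $m$.

## 5 Negative Transfer

Zhan et al. call transfer negative when it gives larger regret than a baseline. Let $R^0$ be the profile of a baseline learner, and suppose we want regret ratio $\rho_i$ in scenario $i$. We can run Algorithm 1 with $R_i=\max\{\rho_iR^0_i,\,1+H_i\}$. With high probability it either meets the target up to the factor $O(K)$, or proves that no student can meet all the targets.

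Certificates also let us choose the targets. Designate a set $\mathcal C$ of *protected* scenarios, such as those with bad teachers, and give them caps $R_i^0\ge1+H_i$. Place a prior $p_i>0$ on the remaining scenarios. A scenario can be listed twice to play both roles. The best transfer compatible with the caps is

$$\mathrm{OPT}=\inf\Big\{\sum_{i\notin\mathcal C}p_iR'_i\ :\ R'\text{ is attainable and }R'_i\le R^0_i\text{ for }i\in\mathcal C\Big\}.$$

**Theorem 3.** *Assume this set is nonempty, and take $\delta=1/T$. There is a polynomial-time student with budget $Kb$ such that*

$$\mathbb E_i\Delta_i=O(K)\,R_i^0\quad(i\in\mathcal C),\qquad\sum_{i\notin\mathcal C}p_i\,\mathbb E_i\Delta_i=O(K)\Big(L\cdot\mathrm{OPT}+\sum_{i\notin\mathcal C}p_i(1+H_i)\Big).$$

With $\mathcal C=\emptyset$, this approximates the Bayes-optimal attainable profile for any prior on the list. The same method handles the worst case.

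**Corollary 2.** *Let $V=\inf\{v:(v,\dots,v)\text{ is attainable}\}$ be the minimax regret with budget $b$. Without knowing $V$, a polynomial-time student with budget $Kb$ achieves $\max_i\mathbb E_i\Delta_i=O(K)(V+1+\max_iH_i)$.*

## 6 Hardness Results

Theorem 2 enlarges the budget, and it compares only with profiles attainable from every start state. Neither relaxation can be removed.

**Theorem 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\varepsilon\in(0,1)$. The following hold even when all $H_i=0$.*

1. *There is $c>0$ such that no polynomial-time student with budget $cb\ln N$ guarantees $\max_i\mathbb E_i\Delta_i\le T^{1-\varepsilon}$ on all inputs where zero regret is attainable with budget $b$.*
2. *No polynomial-time student guarantees $\max_i\mathbb E_i\Delta_i\le T^{1-\varepsilon}$ from a given start state on all inputs where zero regret is possible from that state. This holds even without teachers.*

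## 7 Related Work on Transfer Learning

Azar et al. [2013] bound regret relative to the best of several input policies. Brunskill and Li [2013] study transfer within a finite set of MDPs, assuming separated models and bounded diameter. Their bounds are stated in terms of these problem parameters, whereas ours compares with the best student for the given list. Lattimore [2015] describes the Pareto regret frontier of unstructured bandits.

Graves and Lai [1997] obtain optimal regret for controlled Markov chains as $T\to\infty$. The decision–estimation coefficient [Foster et al., 2021; 2023] gives finite-time bounds for general episodic problems, but leaves an optimization over policies to be solved. From that work we take the device of running an optimal learner in a reference model and measuring Hellinger distance.

Closest in algorithmic spirit is the work of Gupta, Nagarajan and Ravi [2017]. They identify a hidden scenario in a symmetric metric space, with noiseless observations, by repeatedly planning a tour against the majority outcome. We carry this idea to regret minimization with noisy observations and scenario-dependent dynamics. To our knowledge, no polynomial-time polylogarithmic approximation of optimal regret was known for arbitrary finite lists of MDPs.

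Lemma 1 belongs to the study of submodular orienteering [Chekuri and Pál, 2005]. Rohwedder and Zenklusen [2026] give a logarithmic approximation for submodular MDPs with policies of quasi-polynomial size. A recent preprint [arXiv:2612.31745] gives a polynomial-time one for deterministic graphs. We use Lemma 1 only as a tool and claim no priority for it. Our proof combines an energy identity for non-reversible chains [see Gaudillière and Landim, 2014] with shortcuts that reduce effective resistance [Anari and Oveis Gharan, 2015].

Several other ingredients are standard. These are the median in a metric space [Hsu and Sabato, 2016], tempered likelihood weights [Zhang, 2006], Hellinger subadditivity [Jayram, 2009], and multiplicative updates for covering [Buchbinder and Naor, 2009]. We prove the versions we need.

## 8 Conclusion and Future Work

For any finite list of tasks and teachers, the best possible use of advice and exploration can be approximated in polynomial time. This includes the whole trade-off between positive and negative transfer, down to the scale of the bias span.

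The list must be explicit and must contain the true scenario, and our constants are far too large for practical use. Natural next steps are implicit or misspecified lists, separate budgets for many teachers, and the optimal power of $\log T$.

## A Proof of Lemma 1

Insert an intermediate node for each state–move pair, and place $d_j$ on these nodes, with $d_j=0$ elsewhere. A run is now a sequence $x_1,x_2,\dots$ of fewer than $2^L$ distinct nodes. For each $j$, attach to each node $x$ an independent coin that succeeds with probability $d_j(x)$. The policy does not see the coins. Then $\mathbb Ef$ is the $q$-average of the probability that some $j$-coin on the run succeeds.

**Marks.** Allow the policy to *mark* each node on arrival. Add to the state the last marked node and a bit recording whether the current marking decision has been made. Every run starts with a dummy mark $\circ$ and ends with a dummy mark $\bot$.

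The result is an acyclic MDP of polynomial size. The state–action visit probabilities of its history-dependent policies form a polytope described by flow conservation. Each point of this polytope is realized by the Markov policy obtained by normalizing it [Puterman, 2005].

Let $F(x,x')$ be the probability that $x,x'$ are consecutive marks, and let $F(x)$ be the probability that $x$ is marked. Both are linear functions on the polytope.

**The linear program.** Maximize $\sum_jq_jz_j$ over the polytope and over variables $\varphi_j(x,x')\ge0$ and $\zeta_j(x')\ge0$. Here $x'$ is a node, and $x$ is a node or $\circ$. The constraints are

$$\sum_x\varphi_j(x,x')=\sum_{x''}\varphi_j(x',x'')+\zeta_j(x'),\qquad z_j=\sum_{x'}\zeta_j(x'), \tag{4}$$

$$\varphi_j(x,x')\le LF(x,x'),\qquad\zeta_j(x')\le L\,d_j(x')F(x'),\qquad\sum_{x,x'}\varphi_j(x,x')\le Lz_j. \tag{5}$$

Let $z$ be the optimal value, and let $\sigma$ be the Markov policy of an optimal solution.

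**Every policy has $\mathbb Ef\le z$.** Given a policy, draw $k$ uniformly from $\{0,\dots,L-1\}$ and mark $x_l$ whenever $2^k$ divides $l$.

Fix $j$, and let $l^*$ be the index of the first successful $j$-coin, if there is one. Adding the binary digits of $l^*$ from highest to lowest gives indices $0=l_0<\dots<l_r=l^*$, with $r\le L$. Send one unit of flow along $\circ,x_{l_1},\dots,x_{l_r}$. Let $\varphi_j$ be the expected flow, and let $\zeta_j(x)$ be the probability that the flow ends at $x$.

Then (4) and the last inequality of (5) hold, and $z_j$ is the probability of a success. Each arc used joins consecutive marks for some value of $k$, which gives $\varphi_j\le LF$. Finally, $k=0$ marks every visited node, so $\zeta_j(x)\le d_j(x)\Pr(x\text{ is visited})\le Ld_j(x)F(x)$.

**The policy $\sigma$ has $\mathbb Ef\ge z/(4L^2)$.** Under $\sigma$ the marks form a Markov chain, because marking a node erases the previous mark. Fix $j$ and drop its index. Nodes with $F(x)=0$ carry no flow and can be ignored.

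Given that $x$ is marked, let $\psi(x)$ be the probability of a success at $x$ or at a later mark. Set $\psi(\circ)=\psi(\bot)=0$, and let $\bar\psi(x)=\sum_{x'}F(x,x')\psi(x')/F(x)$. On nodes, $\psi=d+(1-d)\bar\psi$.

Let $\pi$ be the probability of a success at some mark. Decomposing by the last such success gives

$$\pi=\sum_xF(x)d(x)(1-\bar\psi(x))=\sum_xF(x)(\psi(x)-\bar\psi(x))\ \ge\ \sum_xF(x)d(x)(1-\psi(x)).$$

Each node has inflow and outflow $F(x)$, and $\bar\psi\le\psi\le1$. Expanding the square therefore gives

$$\sum_{x,x'}F(x,x')(\psi(x')-\psi(x))^2=2\sum_xF(x)\psi(x)(\psi(x)-\bar\psi(x))\le2\pi .$$

By (4), (5) and Cauchy–Schwarz,

$$\begin{aligned}z_j&=\sum_x\zeta(x)(1-\psi(x))+\sum_{x,x'}\varphi(x,x')(\psi(x')-\psi(x))\\&\le L\pi+\sqrt{Lz_j\cdot2L\pi}\ \le\ L\pi+z_j/2+L^2\pi .\end{aligned}$$

Hence $\pi\ge z_j/(4L^2)$. Every mark lies on the run, so averaging over $j$ with weights $q_j$ proves the claim. ∎

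## B Proof of Theorem 1

We use Ville's inequality: a nonnegative supermartingale starting at $a$ ever reaches $a/\eta$ with probability at most $\eta$.

**The vote.** Fix a trial and a pair $(s,u)$, and write $d_{ij}=d(P_i(\cdot\mid s,u),P_j(\cdot\mid s,u))$. Let $\varrho$ be the radius of $i$. Two sets of weight above $1/2$ intersect, and the copied scenario has radius at most $\varrho$. Hence $d_i(s,u)\le4\varrho^2$.

By the definition of $\varrho$, the scenarios with $d_{ij}\ge\varrho^2$ have weight at least $1/2$. So every set $J$ of weight at least $3/4$ satisfies

$$d_i(s,u)\le16\sum_{j\in J}w_jd_{ij}. \tag{6}$$

Let $D_j$ be the sum of $d_{ij}$ over the moves of the trial. Put $\tilde D_j=\min(1,D_j)$ and $\xi=\sum_jw_j\tilde D_j$. If $\xi\le1/4$, then $J=\{j:D_j<1\}$ has weight at least $3/4$. Summing (6) over the moves gives $X_i\le\sum d_i(s,u)\le16\xi$. If $\xi>1/4$, then $X_i\le16\xi$ holds trivially.

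**The likelihoods.** All expectations are now in scenario $i$, given the earlier trials. Let $\ell_j$ be the product of $\sqrt{P_j(o\mid s,u)/P_i(o\mid s,u)}$ over the outcomes of the trial, and put $\epsilon_j=1-\mathbb E\ell_j$.

Each factor has conditional mean $1-d_{ij}\le e^{-d_{ij}}$, so $\mathbb E[\ell_je^{D_j}]\le1$. This gives $\mathbb E[\ell_j\tilde D_j]\le\epsilon_j$. Also $\mathbb E\ell_j^2\le1$, so $\mathbb E(1-\ell_j)^2\le2\epsilon_j$.

Considering the cases $\ell_j\ge1/2$ and $\ell_j<1/2$ shows that $\tilde D_j\le2\ell_j\tilde D_j+4(1-\ell_j)^2$. Thus $\mathbb E\tilde D_j\le10\epsilon_j$, and

$$\mu_n\le160\sum_jw_j\epsilon_j .$$

Let $\Phi_n$ be the sum over $j$ of the square root of the likelihood ratio of $j$ to $i$ after $n$ trials. Then $\Phi_0=N$, $\Phi_n\ge1$, and $\Phi_n/\Phi_{n-1}=\sum_jw_j\ell_j$. This ratio has conditional mean at most $e^{-\mu_n/160}$.

Hence $\Phi_n\exp(\sum_{k\le n}\mu_k/160)$ is a supermartingale. With probability at least $1-\delta/3$, we get $\sum_n\mu_n\le160\Lambda$.

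Finally, $e^x\le1+2x$ on $[0,1]$, so $\exp(\sum_{k\le n}(X_{i,k}-2\mu_k))$ is a supermartingale. With probability at least $1-\delta/3$, we get $\sum_nX_{i,n}\le2\sum_n\mu_n+\Lambda$. A union bound completes the proof. ∎

## C Proofs of Theorem 2 and Corollary 1

We first show that small regret also prevents a large surplus.

**Lemma 2.** *For every student, scenario and $x>0$,*

$$\Pr\Big(\max_{\tau\le T}|Y_\tau-\lambda\tau|\ge x\Big)\le\frac{2\,\mathbb E\Delta+H}x .$$

*Proof.* Let $G_\tau\ge0$ be the sum of the gaps $g$ in (1) over the first $\tau$ actions. Then

$$M_\tau=Y_\tau-\lambda\tau+h(s_\tau)-h(s_0)+G_\tau \tag{7}$$

is a martingale of mean zero, and $Y_\tau-\lambda\tau\le M_\tau+H$. The negative part of $M_T+H$ is therefore at most $\Delta$, so its positive part has mean at most $H+\mathbb E\Delta$.

Doob's maximal inequality bounds the probability of a surplus of $x$ by $(H+\mathbb E\Delta)/x$. Markov's inequality bounds the probability of a deficit of $x$ by $\mathbb E\Delta/x$. ∎

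**Lemma 3.** *Run one policy, with a bounded stopping rule, under outcome models $P$ and $P'$. Let $X=1-\prod(1-d)$, where the product is over the moves and $d$ is the distance between the two models at that move. Put $\theta=\mathbb E_PX$. Every $[0,1]$-valued function $\phi$ of the run satisfies*

$$\mathbb E_{P'}\phi\le2\,\mathbb E_P\phi+36\theta\qquad\text{and}\qquad\mathbb E_P\phi\le2\,\mathbb E_{P'}\phi+36\theta .$$

*Proof.* Cut the run just before any move that would bring $\prod(1-d)$ below $1/2$. Under $P$, a cut has probability at most $2\theta$.

For the resulting run, let $A\ge1/2$ be the product of the factors $1-d$, and let $\ell$ be the product of the factors $\sqrt{P'/P}$. Put $\epsilon=1-\mathbb E_P\ell$. Each factor of $\ell/A$ has conditional mean one, so $\mathbb E_P[\ell/A]=1$. Also $\mathbb E_P(\ell-1)^2\le2\epsilon$ and $\mathbb E_P(1-A)^2\le\theta/2$. Writing $\ell=1+(\ell-1)$ and applying Cauchy–Schwarz,

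$$\epsilon=\mathbb E_P[\ell(1/A-1)]\le2\,\mathbb E_P[\ell(1-A)]\le2\theta+2\sqrt{\epsilon\theta}\le4\theta+\epsilon/2 .$$

Thus $\epsilon\le8\theta$.

The laws $p,p'$ of the resulting run satisfy $\sum(\sqrt p-\sqrt{p'})^2=2\epsilon$. We have $p'\le2p+2(\sqrt p-\sqrt{p'})^2$, and likewise with $p$ and $p'$ exchanged. So the mean of a $[0,1]$-valued function under either law is at most twice its mean under the other, plus $32\theta$.

For the first claim, apply this to the function equal to $\phi$ on uncut runs and $1$ on cut runs. For the second, use $0$ on cut runs. The cuts add at most $4\theta$ in either case. ∎

**Lemma 4.** *Consider any trial specified by Algorithm 1. If an attainable profile $R'$ satisfies $\sum_{j\ge1}q_jR'_j/R_j\le2$, then $z\ge1/288$.*

*Proof.* There is no conflict at length $1$, and consecutive candidate lengths differ by a factor of at most two. The choice of $t$ therefore gives

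$$|\lambda_j-\lambda_k|\,t\le160(R_j+R_k)\qquad\text{for all }j,k\in\mathcal V. \tag{8}$$

Let $B_j$ be the event that $|y-\lambda_j\tau|\ge80R_j$ at the end of the trial. We claim that every run satisfies

$$q_0X_0+\sum_{j\ge1}q_j\mathbf 1_{B_j}\ge1/4. \tag{9}$$

There are three cases.

- *The trial ends with $y<\lambda_j\tau-640R_j$ for some active $j$.* Each $k\in\mathcal U$ has $R_k\le2R_j$. By (8), $\lambda_k\tau-y>640R_j-480R_j\ge80R_k$. So $B_k$ holds throughout $\mathcal U$, which has $q$-weight at least $1/2$.
- *The trial reaches $\tau=t$ and there is a conflict.* By the triangle inequality, $B_j$ or $B_k$ holds for each conflicting pair $\{j,k\}$. These events account for $q''$-weight at least $1/2$.
- *The trial reaches $\tau=T$ and there is no conflict.* Then $q_0=1/2$ and $X_0\ge1-1/e$.

Take a student attaining $R'$ from the current state, and stop it by rule (2). This is a legal policy for the trial. By Lemma 2 and $H_j\le R_j$,

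$$\sum_{j\ge1}q_j\Pr\nolimits_j(B_j)\le\sum_{j\ge1}q_j\frac{2R'_j+R_j}{80R_j}\le\frac1{16}.$$

Let $\bar{\mathbb E}$ denote expectation under the grand model. Take this expectation in (9), and apply Lemma 3 with $P=\bar P$, $P'=P_j$ and $\phi=\mathbf 1_{B_j}$. We obtain $1/4\le1/8+36\,\bar{\mathbb E}f$. Lemma 1 now gives $z\ge\bar{\mathbb E}f\ge1/288$. ∎

For the analysis, let the last trial run to completion even if it passes time $T$. Write $f_n$ for the realized objective in trial $n$.

**Lemma 5.** *On every run, $\sum_nf_n\le968\,\Lambda L$.*

*Proof.* Write $f_n=(f'_n+f''_n)/2$, according to $q'$ and $q''$. We use $e^{-x}\le1-x/2$ on $[0,1]$.

Fix a class, and consider $\sum e^{-Z_j}$ over its active members. This potential starts at no more than $N$ and never increases. It is at least $e^{-321\Lambda}$ while the class is nonempty. A trial in which this class is $\mathcal U$ multiplies it by at most $e^{-f'_n/2}$. Counting the last such trial separately, these trials have

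$$\sum f'_n\le2(\ln N+321\Lambda)+1\le645\Lambda .$$

Fix a candidate length, and consider $\sum e^{-Z_j-Z_k}$ over the active pairs that conflict at that length. This potential starts at no more than $N^2$ and never increases. It is at least $e^{-642\Lambda}$ while such a pair exists. Since $e^{-X_j-X_k}\le1-(X_j+X_k)/4$, a trial that uses these pairs multiplies it by at most $e^{-f''_n/2}$. These trials have $\sum f''_n\le1289\Lambda$.

Trials that use the clock have $\sum f''_n\le2$, because $X_0\le\tau/T$ and the total time is below $2T$. There are at most $L$ classes and $L$ candidate lengths. Hence $2\sum_nf_n\le1934\Lambda L+2\le1936\Lambda L$. ∎

**Proof of Theorem 2.** There are at most $K$ trials, each with at most $b$ queries. Every trial takes at least one time step, so at most $T$ linear programs are solved. This proves the claims about budget and running time.

Statement 2 is the contrapositive of Lemma 4. If $R$ is attainable, taking $R'=R$ shows that no certificate is ever output. It remains to prove statement 1. We may assume $R_i\le T$, since otherwise (3) is trivial.

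Let $\nu_n$ be the expectation of $f_n$ in scenario $i$, given the earlier trials. The process $\exp(\sum_{k\le n}(\nu_k/2-f_k))$ is a supermartingale. So with probability at least $1-\delta/3$,

$$\sum_n\nu_n\le2\sum_nf_n+2\Lambda .$$

Assume this event and the event of Theorem 1. Together they have probability at least $1-\delta$. Scenario $i$ then stays active throughout.

Every trial that is run has $z\ge1/288$. Apply Lemma 1, and then Lemma 3 with $P=P_i$ and $P'=\bar P$, to get

$$\frac1{1152L^2}\le\bar{\mathbb E}f_n\le2\nu_n+36\mu_n .$$

Summing and using Lemma 5, the number of trials is at most

$$1152L^2\,(3872\Lambda L+4\Lambda+5760\Lambda)\le1152\cdot10^4\,\Lambda L^3<K .$$

The loop can therefore end only at time $T$ or with a certificate. Since $i$ is active, rule (2) gives $\lambda_i\tau-y\le640R_i+1\le641R_i$ at every moment of every trial. If no certificate is output, summing over trials gives (3). ∎

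**Proof of Corollary 1.** Consider the assumed student in scenario $i$, and drop the index. Normalize $h$ so that $0\le h\le H$. By (7),

$$\mathbb EG_T\le\bar R+H\qquad\text{and}\qquad\Delta\le G_T+H+\max_\tau|M_\tau| .$$

Equation (1) gives $h(s)-\mathbb E[h(s')\mid s,a]\le1+g(s,a)$. Therefore

$$\operatorname{Var}(h(s')\mid s,a)\le\mathbb E[h(s')^2\mid s,a]-h(s)^2+2H(1+g(s,a)).$$

Sum this over time, and use that each reward has variance at most $1/4$. We obtain $\mathbb EM_T^2\le T/2+2H^2+4H(T+\mathbb EG_T)$.

Doob's $L^2$ inequality now gives $\mathbb E\Delta\le C(\bar R+H+\sqrt{(1+H)T})$ for an absolute constant $C\ge1$. Apply Theorem 2 to this profile with $\delta=1/T$. The failure event adds at most $1$ to the expected regret. ∎

## D Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** The student chooses $R$ by simulation before it acts. It starts with $R_i=R_i^0$ on $\mathcal C$ and $R_i=1+H_i$ elsewhere.

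In each round, it simulates Algorithm 1 from the actual start state $\lceil T\ln((NL+1)T)\rceil$ times in every scenario. If no certificate appears, it accepts $R$. If a certificate $q$ appears, it sets

$$\eta=\min_{j\notin\mathcal C,\ q_j>0}\frac{p_jR_j}{q_j},\qquad R_j\leftarrow R_j+\frac{\eta q_j}{p_j}\quad(j\notin\mathcal C).$$

Let $R'$ be any profile in the definition of OPT. Protected scenarios contribute at most $1$ to the sum in statement 2 of Theorem 2. Hence $\sum_{j\notin\mathcal C}q_jR'_j/R_j>1$, and in particular $\eta$ is well defined.

An update multiplies each unprotected $R_j$ by $1+a_j$, where $a_j=\eta q_j/(p_jR_j)\in[0,1]$ and some $a_j$ equals $1$. Only coordinates with $R_j\le T$ change. So each $\log_2R_j$ grows by at most $\log_2(2T)\le L$ in total, and there are at most $NL$ updates.

An update increases $\sum_{j\notin\mathcal C}p_jR_j$ by at most $\eta$. Since $\log_2(1+a)\ge a$ on $[0,1]$, it increases $\sum_{j\notin\mathcal C}p_jR'_j\log_2R_j$ by more than $\eta$. Summing over updates and taking the infimum over $R'$, the accepted profile satisfies

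$$\sum_{j\notin\mathcal C}p_jR_j\le\sum_{j\notin\mathcal C}p_j(1+H_j)+L\cdot\mathrm{OPT}.$$

Suppose a profile produces a certificate with probability above $1/T$ in some scenario. A round accepts it with probability at most $1/((NL+1)T)$. The probability that any such profile is accepted is therefore at most $1/T$.

The student finally runs Algorithm 1 with the accepted profile. By statement 1 of Theorem 2 and $\Delta_i\le T$, we have $\mathbb E_i\Delta_i\le641K\,\mathbb E[R_i]+3$. Both claims follow. ∎

**Proof of Corollary 2.** Use the same simulation test with a constant profile. Start at $1+\max_iH_i$ and double after each certificate. No certificate appears once the value exceeds $V\le T$. So there are at most $L$ doublings, and the accepted value is at most $\max\{1+\max_iH_i,\,2V\}$. Conclude as above. ∎

## E Proof of Theorem 4

Both reductions start from an instance of size $n$ with a set $E$ of at most $n$ requirements. Put $T=\lceil(8n)^{1/\varepsilon}\rceil$. The scenarios are the pairs $(e,x)\in E\times\{1,\dots,2T\}$.

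There is a *final state* that the student never leaves. Its actions are these pairs and a dummy action. In scenario $(e,x)$, action $(e,x)$ pays $1$ there and every other action pays $0$.

**Set cover.** Let $E$ be the universe, and let the final state be the only state. Create one teacher for each set. In scenario $(e,x)$, this teacher advises $(e,x)$ if its set contains $e$, and the dummy action otherwise. If there is a cover of size $b$, asking its teachers gives zero regret.

**Satisfiability.** Let $E$ be the clauses. Before the final state, place a corridor with one state per variable, where the action chooses the variable's value. In scenario $(e,x)$, a choice that satisfies $e$ leads to a state named $(e,x)$, and then to the final state. Any other choice continues along the corridor. Every step outside the final state pays $1$. A satisfying assignment gives zero regret from the start of the corridor.

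In both constructions, every scenario is weakly communicating, with $\lambda=1$ and $H=0$.

**Extracting a solution.** Simulate the supposed student on *blank* outcomes: all advice is the dummy action, no named state is entered, and the final state pays $0$. Let $\pi_e$ be the probability that $e$ is left uncovered by the teachers asked, or unsatisfied by the assignment chosen.

On that event, the blank run is also the run in scenario $(e,x)$, unless action $(e,x)$ is tried in the final state. At most half of the $2T$ values of $x$ are tried. Averaging over $x$, some scenario has

$$\mathbb E\Delta\ge\pi_e(T-n)/2\ge\pi_eT/4 .$$

A guarantee of $T^{1-\varepsilon}$ thus forces $\pi_e\le4T^{-\varepsilon}\le1/(2n)$. With probability at least $1/2$, the blank run meets every requirement.

For satisfiability, this finds a satisfying assignment in randomized polynomial time, which proves statement 2.

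For set cover, $N=n^{O(1/\varepsilon)}$. For small enough $c$ and large $n$, we have $c\ln N\le\frac12\ln n$. Trying every $b$ then finds a cover within a factor $\frac12\ln n$ of optimal. For every $\alpha>0$, approximating set cover within $(1-\alpha)\ln n$ on instances of size $n$ is NP-hard [Dinur and Steurer, 2014]. This proves statement 1. ∎
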